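# Exponential concentration in Quantum Reservoir Computing from phases and permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outputs of a scrambling quantum reservoir concentrate exponentially when all of its symmetry sectors are exponentially large. Sannia, Giorgi and Zambrini derived this result by integrating two copies of the reservoir state over each sector. We give a proof that evaluates no Haar integral and uses no representation theory or concentration of measure. In a basis where the observable has constant diagonal on each sector, only the coherences of the state contribute to the fluctuations. Phase invariance makes them uncorrelated, and permutation invariance makes them small. The argument gives the optimal range of exponents and shows that the exponent in the original statement needs a correction. A separate short argument covers a Haar-random unitary reused at every time step.

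---

*Introduction –* Quantum reservoir computing (QRC) processes a time series by feeding it into a quantum system and training a linear readout of measured observables [1]. The method is efficient only if those observables respond to the input strongly enough to be resolved with few measurements. Sannia, Giorgi and Zambrini [2] studied this requirement for scrambling reservoirs with symmetries. Their main result (Theorem 1 of Ref. [2]) is that an observable with bounded trace on every sector has an exponentially small expectation value, with probability exponentially close to one, whenever all sectors are exponentially large.

Three routes to such bounds are available. The first, taken in Ref. [2], applies the second-moment Weingarten formula to a doubled Hilbert space [3,4]. The second decomposes operator space into irreducible representations and applies Schur's orthogonality relations, as done for general compact groups in Ref. [5]. The third uses concentration of measure on the sphere or the unitary group [6,7], which requires more randomness than a 2-design provides. Reservoirs without symmetries that reuse a single unitary have been treated in Refs. [8,9].

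Here we replace these tools by a choice of basis and a count of matrix entries. The ingredients are classical. Every matrix has constant diagonal in some orthonormal basis [10], and unbiased bases have been used to this effect in the study of thermalization [11]. Invariance under phases and permutations is a standard way to handle the entries of a random unitary [12], and random phases underlie Reimann's typicality argument [13]. Our observation is that, in the constant-diagonal basis, these two invariances leave no moment to be computed.

*Quantum reservoir model –* The reservoir consists of $n$ qubits. At each step, $m\ge1$ of them are overwritten by an input state, and a unitary is then applied:

$$
\tau_k=\rho^I_{k-1}\otimes \mathrm{Tr}_m\,\rho_{k-1},\qquad \rho_k=U\tau_kU^\dagger. \tag{1}
$$

The output associated with a Hermitian observable $\mathcal O$ is $\langle\mathcal O\rangle_k=\mathrm{Tr}(\mathcal O\rho_k)$.

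The symmetries split the Hilbert space into sectors with projectors $P_l$ and dimensions $D_l$, so that $U=\bigoplus_lU_l$. Without symmetries there is one sector, of dimension $2^n$. We write

$$
D=\min_lD_l,\qquad b=\max_l|\mathrm{Tr}(P_l\mathcal O)|,\qquad A_{[ll']}=P_lAP_{l'}.
$$

The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_2$.

We call $U$ a *scrambler* if its blocks are independent 2-designs. A $t$-design reproduces the Haar average of every polynomial of degree at most $t$ in the matrix entries and at most $t$ in their conjugates (see Definition 1 of Ref. [14]). This includes the randomization of relative phases between sectors, which the averaging identities of Ref. [2] also assume.

*Theory framework –* As in Ref. [2], we first average over the unitary of step $k$ with the incoming state $\tau=\tau_k$ held fixed. We read the hypothesis of exponentially large sectors, written there as $D_l=O(e^{cn})$, as the lower bound $D=\Omega(e^{cn})$. All proofs are in the Supplementary Material.

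**Theorem 1** (Exponential concentration): *Let $U$ be a scrambler, let $\tau$ be any state, and let $D\ge2$. Then $\langle\mathcal O\rangle_k$ has mean*

$$
\mu=\sum_l\mathrm{Tr}(P_l\tau)\,\frac{\mathrm{Tr}(P_l\mathcal O)}{D_l}, \tag{2}
$$

*and*

$$
\mathrm{Var}\,\langle\mathcal O\rangle_k\le\sum_{l,l'}\frac{\|\mathcal O_{[ll']}\|_2^2\,\|\tau_{[ll']}\|_2^2}{D_l(D_{l'}-\delta_{ll'})}\le\frac{\|\mathcal O\|^2\,\mathrm{Tr}\,\tau^2}{D-1}. \tag{3}
$$

*In particular, suppose that $b=O(1)$ and $D=\Omega(e^{cn})$ with $c>0$. Then $\mu=O(e^{-cn})$, and:*

*(a) If $\|\mathcal O\|=O(1)$, then for every $0<\gamma<c/2$,*

$$
\Pr\big[|\langle\mathcal O\rangle_k|\ge e^{-\gamma n}\big]=O\big(e^{-(c-2\gamma)n}\big).
$$

*(b) If $\Gamma:=\sum_{l,l'}\|\mathcal O_{[ll']}\|_2^2\|\tau_{[ll']}\|_2^2=O(1)$, then $\mathbb E\langle\mathcal O\rangle_k^2=O(e^{-2cn})$, and for every $0<\gamma<c$,*

$$
\Pr\big[|\langle\mathcal O\rangle_k|\ge e^{-\gamma n}\big]=O\big(e^{-2(c-\gamma)n}\big).
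$$

The number of sectors is arbitrary, and neither $\mathcal O$ nor $\tau$ has to commute with the symmetries. By conditioning, (a) and (b) also hold for a random $\tau$ independent of $U$, with $\Gamma$ replaced by its mean. They therefore apply at every step of a reservoir driven by independent scramblers.

Part (a) is exponential concentration for all bounded observables. Part (b) is the second-moment estimate of Ref. [2] with its tacit assumption made explicit: that derivation treats the numerators in Eq. (3) as bounded and omits the terms $l\ne l'$. Without symmetries, the assumption holds automatically after a short washout.

**Corollary 1** (Rate after washout): *Consider a reservoir without symmetries, with $n\ge2$, driven by independent scramblers. For $k>2n$ we have $\mathbb E\,\Gamma\le2^{m+2}\|\mathcal O\|^2$. Hence part (b) applies, with $c=\ln2$, whenever $m$, $b$ and $\|\mathcal O\|$ are bounded.*

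*Analytical example fixing the exponent –* The conclusion is printed in Ref. [2] as $\langle\mathcal O\rangle_k=O(e^{-cn})$ with probability exponentially close to one. If $c$ stands there for some positive constant, this is Theorem 1(a). If it must be the same constant as in the sector dimensions, the statement is false, and Theorem 1 gives the best exponents that can replace it.

**Proposition 1** (Optimal exponents): *There is a reservoir with $m=1$, $D_l=2^{n-1}$ and independent scramblers such that, at every step $k\ge1$ and for every constant $C>0$, the following hold as $n\to\infty$.*

*(i) For a Pauli observable with $b=0$, $\Pr[|\langle\mathcal O\rangle_k|\le C/D]$ tends to zero, and $\Pr[|\langle\mathcal O\rangle_k|>C/\sqrt D]$ has a positive limit.*

*(ii) For an observable with $b=\Gamma=1$, $\Pr[\langle\mathcal O\rangle_k>C/D]$ tends to $e^{-C}$.*

Thus neither range of $\gamma$ in Theorem 1 can be extended to its upper endpoint.

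*QRC with a fixed reservoir –* A physical reservoir applies the same $U$ at every step. The state $\tau_k$ then depends on $U$, which the calculation of Ref. [2] does not take into account. In this setting the 2-design hypothesis is too weak.

**Proposition 2** (A reused 2-design need not concentrate): *For every $n\ge7$ there is a scrambler without symmetries such that, when one sample is reused at every step with $m=1$, a traceless Pauli observable satisfies $|\langle\mathcal O\rangle_6|=1$ with probability at least $2^{-14}$.*

This partly answers a question of Xiong *et al.* [8], who assume a $2k$-design for $k$ steps and ask whether so strong an assumption is necessary. Under their assumption, random phases again give concentration, now with arbitrary symmetry sectors.

**Theorem 2** (Reused unitary): *Let the blocks of $U$ be independent and Haar distributed, or independent $2k$-designs. Use the same $U$ at every step, with a fixed initial state and fixed inputs. Then*

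$$
\big(\mathbb E\langle\mathcal O\rangle_k^2\big)^{1/2}\le\frac bD+46\,k\,\|\mathcal O\|\sqrt{\frac nD}. \tag{4}
$$

*In particular, if $b,\|\mathcal O\|=O(1)$, $D=\Omega(e^{cn})$ and $k=e^{o(n)}$, then for every $0<\gamma<c/2$ we have $|\langle\mathcal O\rangle_k|<e^{-\gamma n}$ with probability exponentially close to one.*

The proof regards the purified state as a low-degree polynomial in the phases. This viewpoint comes from the polynomial method [15] and from recording arguments in quantum query complexity [16,17]. Without symmetries, Ref. [8] obtains a sharper asymptotic variance by a longer diagrammatic calculation.

*Discussion and conclusion –* Exponential concentration in a scrambling reservoir reduces to counting. Each block of the state has a conserved Hilbert–Schmidt norm, and at least $D(D-1)$ uncorrelated coherences share it equally on average. Little is lost by avoiding the exact integral. For one sector, a pure state and a traceless observable, Eq. (3) gives $\|\mathcal O\|_2^2/[D(D-1)]$, while the exact variance is $\|\mathcal O\|_2^2/[D(D+1)]$ [5]. For a reused unitary, Eq. (4) covers all subexponential times. We do not know whether its dependence on $k$ can be removed for arbitrary sectors.

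---

# Supplementary Material

## Proofs of the results in the main text

The proof of Theorem 1 is self-contained and uses none of the later subsections.

### Proof of Theorem 1

*Proof:* Put $\rho=U\tau U^\dagger$, and let $V$ be any fixed block-diagonal unitary. The entries of $\rho$ and of $V\rho V^\dagger$ have the same first and second moments, because these moments equal their Haar values and Haar measure is invariant under $U\mapsto VU$.

**Basis.** In sector $l$, take an orthonormal eigenbasis $|v_a\rangle$ of $P_l\mathcal OP_l$ and pass to its Fourier transform,

$$
|j\rangle=D_l^{-1/2}\sum_{a=1}^{D_l}e^{2\pi\mathrm i\,ja/D_l}|v_a\rangle.
$$

Then $\mathcal O_{jj}=\mathrm{Tr}(P_l\mathcal O)/D_l$ for every $j$ in the sector. Since $U$ commutes with $P_l$, we have $\mathrm{Tr}(P_l\rho)=\mathrm{Tr}(P_l\tau)$. So for every $U$ the diagonal entries contribute exactly $\mu$:

$$
\mathrm{Tr}(\mathcal O\rho)=\mu+\sum_{i\ne j}\overline{\mathcal O_{ij}}\,\rho_{ij}.
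$$

**Phases.** Take $V=\mathrm{diag}(e^{\mathrm i\theta_j})$ and $i\ne j$. Conjugation by $V$ multiplies $\rho_{ij}$ by $e^{\mathrm i(\theta_i-\theta_j)}$, so $\mathbb E\rho_{ij}=0$. It multiplies $\rho_{ij}\overline{\rho_{i'j'}}$ by $e^{\mathrm i(\theta_i-\theta_j-\theta_{i'}+\theta_{j'})}$, so this product has mean zero unless $(i',j')=(i,j)$. Hence the output has mean $\mu$, and

$$
\mathrm{Var}\,\mathrm{Tr}(\mathcal O\rho)=\sum_{i\ne j}|\mathcal O_{ij}|^2\;\mathbb E|\rho_{ij}|^2. \tag{S1}
$$

**Permutations.** Take $V$ to permute the basis within each sector. This shows that $\mathbb E|\rho_{ij}|^2$ is the same for all $D_l(D_{l'}-\delta_{ll'})$ pairs $i\ne j$ with $i$ in sector $l$ and $j$ in sector $l'$. The sum of $|\rho_{ij}|^2$ over these pairs is at most $\|\rho_{[ll']}\|_2^2=\|\tau_{[ll']}\|_2^2$. Therefore

$$
\mathbb E|\rho_{ij}|^2\le\frac{\|\tau_{[ll']}\|_2^2}{D_l(D_{l'}-\delta_{ll'})}.
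$$

Substituting into Eq. (S1) gives the first inequality in Eq. (3). The second follows from $\|\mathcal O_{[ll']}\|_2^2\le D_l\|\mathcal O\|^2$ and $\sum_{l,l'}\|\tau_{[ll']}\|_2^2=\mathrm{Tr}\,\tau^2$.

Finally, $|\mu|\le b/D$. The second moment of the output is thus $O(1/D)$ in case (a) and $O(1/D^2)$ in case (b). Markov's inequality for the squared output gives both tail bounds. $\blacksquare$

### Proof of Corollary 1

*Proof:* Let $D=2^n$, $d=2^{n-m}$ and $p_k=\mathbb E\,\mathrm{Tr}\,\tau_k^2$. Expanding in the $d^2$ Pauli strings $R$ on the qubits that are not overwritten gives

$$
\mathrm{Tr}\,\tau_{k+1}^2\le\mathrm{Tr}\big[(\mathrm{Tr}_m\rho_k)^2\big]=\frac1d\sum_R\langle R\rangle_k^2.
$$

By Theorem 1, each nonidentity string has second moment at most $p_k/(D-1)$. Since $d\le D/2$ and $D\ge4$,

$$
p_{k+1}\le\frac1d+\frac{d}{D-1}\,p_k\le\frac1d+\frac23\,p_k.
$$

Hence $p_k\le3/d+(2/3)^{k-1}\le4/d$ for $k>2n$. It follows that $\mathbb E\,\Gamma=\|\mathcal O\|_2^2\,p_k\le2^{m+2}\|\mathcal O\|^2$. $\blacksquare$

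### Proof of Proposition 1

*Proof:* Write $X_i,Y_i,Z_i$ for the Pauli matrices on qubit $i$. Let the sectors be the two eigenspaces of $Z_1$, with Haar-distributed blocks. Start from $|0\cdots0\rangle$ and always inject $|0\rangle$ into qubit 1.

The injection never changes the state. At step $k\ge1$ the state is therefore $|0\rangle|\phi\rangle$, with $\phi$ a uniformly random unit vector in $\mathbb C^D$. The numbers $|\phi_j|^2$ are jointly distributed as $E_j/\sum_aE_a$, where the $E_a$ are independent exponential variables of mean one.

(i) Take $\mathcal O=Z_2$. With half of the signs positive,

$$
\sqrt D\,\langle\mathcal O\rangle_k\overset{d}{=}\frac{D^{-1/2}\sum_a\pm E_a}{D^{-1}\sum_aE_a}.
$$

By the central limit theorem and the law of large numbers, this converges in distribution to a standard normal variable. Both claims follow.

(ii) Take $\mathcal O=|0\cdots0\rangle\langle0\cdots0|$. The output is $|\phi_1|^2$, which exceeds $C/D$ with probability $(1-C/D)^{D-1}\to e^{-C}$. $\blacksquare$

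### Proof of Proposition 2

*Proof:* Identify Pauli strings, up to phase, with vectors of $\mathbb F_2^{2n}$. Commutation then means orthogonality for the standard symplectic form, and a uniformly random Clifford unitary acts as a uniformly random symplectic map. We use two known facts.

- *Witt's theorem* [18]: an injective, form-preserving linear map defined on a subspace extends to a symplectic map of the whole space.
- *Pauli mixing* (Lemma 2 of Ref. [14]): suppose a random Clifford unitary sends each nonzero vector to a uniformly distributed nonzero vector. Then its product with an independent uniform Pauli string is a 2-design. We include a uniform global phase, which does not affect the dynamics.

**The design.** Let $G$ apply a Hadamard gate to one qubit and the Clifford gate $X\to Y\to Z\to X$ to each of the others. Its action $g$ satisfies $g^6=1$ and fixes exactly one nonzero vector. Moreover, $u$ anticommutes with $gu$ for exactly half of all vectors $u$, because this holds on the Hadamard qubit and the form is additive over qubits.

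Let $U=VGV^\dagger R$, where $V$ is a uniform Clifford unitary with action $h$ and $R$ is an independent uniform Pauli string. Fix $u\ne0$. Its image $hgh^{-1}u$ equals $u$ with probability $1/(4^n-1)$, and anticommutes with $u$ with probability $(4^n/2)/(4^n-1)$.

The distribution of the image is invariant under the stabilizer of $u$. By Witt's theorem, this stabilizer is transitive on the $4^n/2$ vectors that anticommute with $u$, and on the commuting vectors other than $0$ and $u$. The image is therefore uniform on nonzero vectors, and $U$ is a 2-design.

**The revival.** Start from $|0\cdots0\rangle$, always inject $|0\rangle$ into qubit 1, and measure $\mathcal O=Z_2$. The strings $\mathcal O_j=(U^\dagger)^jZ_2U^j$ satisfy $\mathcal O_6=\pm Z_2$. If $\mathcal O_1,\dots,\mathcal O_6$ all act trivially on qubit 1, the injections do not affect their expectation values. In that case $\langle\mathcal O\rangle_6=\mathrm{Tr}(\mathcal O_6\rho_0)=\pm1$.

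Let $v,x,z$ be the images of $Z_2,X_1,Z_1$ under $h^{-1}$, and let $W=\mathrm{span}\{v,gv,\dots,g^5v\}$. The event above is $x,z\in W^\perp$. Given $v$, Witt's theorem shows that $(x,z)$ is uniform among the anticommuting pairs in $v^\perp$, of which there are at most $16^n$.

Now $|W|\le64$, $|W^\perp|\ge4^n/64$ and $W^\perp\subseteq v^\perp$. Each $x\in W^\perp\setminus W$ anticommutes with half of $W^\perp$. For $n\ge7$, the event therefore has probability at least

$$
16^{-n}\Big(\frac{4^n}{64}-64\Big)\frac{4^n}{128}\ge2^{-14}.\qquad\blacksquare
$$

### Proof of Theorem 2

*Proof:* The squared output has degree $2k$ in $U$ and degree $2k$ in $\overline U$, so we may take the blocks to be Haar distributed. Set

$$
A=\mathcal O-\sum_l\frac{\mathrm{Tr}(P_l\mathcal O)}{D_l}P_l.
$$

Then $\|\mathcal O-A\|\le b/D$ and $\|A\|\le2\|\mathcal O\|$. In the basis used for Theorem 1, $A$ has zero diagonal.

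**Basis.** We first find orthonormal bases of the sectors in which every entry of $A$ satisfies

$$
|A_{ij}|\le\varepsilon:=8\|A\|\sqrt{2n/D}. \tag{S2}
$$

We use a standard decoupling step and Khintchine's inequality [19]. The latter states that $\|\sum_as_ac_a\|_{L^p}\le\sqrt p\,(\sum_a|c_a|^2)^{1/2}$ for independent uniform signs $s_a$, complex numbers $c_a$ and $p\ge2$.

Work in the zero-diagonal basis. Let $F$ be the direct sum of the Fourier matrices of the sectors, and let $J=\mathrm{diag}(s_a)$. Let $T$ be a diagonal projector whose entries are independent fair bits. Since $A$ has zero diagonal, $A=4\,\mathbb E_T[TA(1-T)]$.

Fix $T$ and two columns $u,v$ of $F$. Then

$$
\langle u|JTA(1-T)J|v\rangle=\sum_{a:\,T_{aa}=1}s_a\overline{u_a}\,w_a,\qquad w=A(1-T)Jv.
$$

The vector $w$ depends only on the signs with $T_{aa}=0$. Also $\|w\|\le\|A\|$ and $|u_a|\le D^{-1/2}$. Condition on those signs, apply Khintchine's inequality, and average over $T$ using the triangle inequality. This gives

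$$
\big\|\langle u|JAJ|v\rangle\big\|_{L^p}\le4\|A\|\sqrt{p/D}.
$$

Taking $p=2n$ and summing over the $4^n$ pairs of columns yields $\mathbb E\sum_{u,v}|\langle u|JAJ|v\rangle|^{2n}\le\varepsilon^{2n}$. For some $J$, the columns of $JF$ therefore form a basis satisfying Eq. (S2). We use this basis from now on.

**Phases.** Let $S=\mathrm{diag}(z_i)$, with independent uniform phases $z_i$. Since $SU$ has the same distribution as $U$, it suffices to fix $U$, run the reservoir with $SU$, and average over $z$.

Purify the initial state and the inputs, and keep all discarded qubits in an environment. After $k$ steps the total state is a unit vector $\Psi(z)$. It is a polynomial of degree $k$ in the $z_i$ and does not involve their conjugates. Expand two copies in monomials:

$$
\Psi(z)\otimes\Psi(z)=\sum_\nu z^\nu\,\Phi_\nu.
$$

Distinct monomials are orthonormal under the average over $z$, so $\sum_\nu\|\Phi_\nu\|^2=1$.

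The last operation applied to the reservoir is $S$. Hence the component of $\Psi\otimes\Psi$ with the two reservoirs in $|i\rangle|j\rangle$ is divisible by $z_iz_j$. It follows that $\Phi_\nu=(Q_\nu\otimes Q_\nu)\Phi_\nu$, where $Q_\nu$ projects onto the at most $2k$ basis vectors whose variables occur in $z^\nu$. Equation (S2) gives $\|Q_\nu AQ_\nu\|\le2k\varepsilon$, and therefore

$$
\mathbb E_z\langle A\rangle_k^2=\sum_\nu\langle\Phi_\nu|A\otimes A|\Phi_\nu\rangle\le(2k\varepsilon)^2.
$$

Since $2k\varepsilon\le32\sqrt2\,k\|\mathcal O\|\sqrt{n/D}$ and $\|\mathcal O-A\|\le b/D$, Eq. (4) follows. Markov's inequality gives the last assertion. $\blacksquare$
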